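# THE EXACT APPROXIMATION THRESHOLD FOR LEAST SQUARES OPTIMIZATION OF PARAMETER-AFFINE DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

Consider the global minimization of an integral of squares along the solution of a system of ordinary differential equations. Assume that the parameters range over a polytope and enter the system affinely, and that the state Jacobian stays in a fixed compact convex set. From this set, the constant weight matrices and the horizon (subject to rationality and observability conventions), we define a number $\rho\in[1,\infty]$. Every approximation ratio above $\rho$ is attained, up to an additive error $\delta$, in time polynomial in the problem size, a bound on the data and $1/\delta$. Attaining any ratio below $\rho$ is NP-hard. The method uses a modified adjoint system in place of the one that gives the gradient. We characterize the finiteness of $\rho$ and compute $\rho$ explicitly for fully observed Lipschitz systems with linear damping. For these systems in dimension at least two, we also find the exact worst-case ratio of local minimizers, which is infinite when $\rho\ge2$.

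## 1. INTRODUCTION

Let $x\in\mathbb R^n$ be a vector of parameters, to be chosen so as to minimize

$$F(x)=\frac12\int_0^T r(t)^{\mathrm T}Wr(t)\,\mathrm dt+\frac12\,r(T)^{\mathrm T}W_1r(T),\qquad r(t)=y(x,t)-z(t),\tag{1a}$$

where $z$ is given and the state $y(x,t)\in\mathbb R^d$ satisfies

$$y'=f_S(x,y,t),\qquad y(x,0)=f_I(x).\tag{1b}$$

Lukšan and Vlček [10] obtained the derivatives of $F$ by forward and backward integration. They proved that a Gauss–Newton trust region method approaches stationarity, and that it converges superlinearly to nondegenerate solutions with zero residual. Since $F$ is not convex, this leaves open how good the computed fit is. Our purpose is to determine how close to the global minimum an efficient method can get, for arbitrary $z$ and without a good starting point.

A *class* consists of a nonempty compact convex set $\mathcal A$ of $d\times d$ matrices, symmetric positive semidefinite matrices $W,W_1$, and a horizon $T>0$. We adopt two conventions. First, $W,W_1,T$ are rational and rational matrices are dense in $\mathcal A$. Second, no nonzero subspace of $\ker W\cap\ker W_1$ is invariant under all $A\in\mathcal A$. Such a subspace has no influence on $F$ and can be factored out. The *problems of the class* are those satisfying the following conditions.

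**(A1)** The parameters range over a nonempty polytope $X\subset[-1,1]^n$ given by rational linear inequalities. The functions $f_S$ and $f_I$ are affine in $x$.

**(A2)** $\partial f_S(x,y,t)/\partial y\in\mathcal A$ for all $x\in X$, $y\in\mathbb R^d$, $t\in[0,T]$.

**(A3)** The function $z$ and the $n+1$ coefficient functions of $f_S$ are continuously differentiable. A given integer $M$ bounds $z$, $z'$ and the coefficients of $f_I$. The coefficient functions of $f_S$ and their first derivatives are bounded by $M(1+|y|)$. A subroutine returns values of these data to any requested accuracy.

The system may be nonlinear in $y$, and the parameters need not be identifiable. Affine dependence on $x$ occurs in mass action kinetics, in control-affine systems and in all three test problems of [10].

Put $F^*=\min_XF$. A ratio $\sigma\ge1$ is *attainable* for the class if some deterministic algorithm, for every problem of the class and every $\delta\in(0,1)$, finds $x\in X$ with

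$$F(x)\le\sigma F^*+\delta$$

in time polynomial in $n$, $M$, $1/\delta$ and the encoding length of $X$. A subroutine call counts as one step. The algorithm may depend on the class and on $\sigma$.

For each class we define a number $\rho$ and prove the following.

- Every $\sigma>\rho$ is attainable (Theorem 3.1). Unless P = NP, no $\sigma<\rho$ is attainable (Theorem 4.1).
- The number $\rho$ is finite exactly when all matrices of $\mathcal A$ agree on $\ker W$ (Theorem 2.1).
- For $\mathcal A=\{A:|A+\mu I|\le L\}$, $W=I$, $W_1=0$, both $\rho$ and the method are explicit (Theorem 5.1). For $\mu=0$,

$$LT=\frac12\ln(2\rho-1)+\sqrt{\frac{\rho-1}{\rho}}\,\arctan\sqrt{\frac{\rho}{\rho-1}}.\tag{2}$$

- If $\rho<2$, all stationary points are within the factor $(\rho/(2-\rho))^2$ of $F^*$. This is sharp for the explicit classes with $d\ge2$ (Theorem 6.1).

Branch and bound methods for (1), such as [3], come without polynomial time bounds. Cubitt, Eisert and Wolf [2] proved that recovering a master equation from snapshots is NP-hard. Hardt, Ma and Recht [5] proved polynomial convergence of gradient descent for certain linear systems, with data generated by the model. Convex upper bounds on the simulation error are given in [15], and the effect of the horizon on the smoothness of $F$ is studied in [14]. Our estimate for stationary points is related to the tangential cone condition [6], which is verified locally for parabolic problems in [7]. We know of no earlier matching upper and lower bounds on the approximation ratio of (1).

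Several ideas are borrowed. Fixed filters replace exact sensitivities in adaptive identification [9] and in local learning rules [11]. The principle that a convexity gap can be turned into a matching hardness result comes from [12] and [16]. Label cover is encoded by linear constraints in [4], and rapid switching is the classical way to realize relaxed controls [17].

Section 2 constructs global lower estimates of $F$, and Section 3 turns them into an algorithm. Section 4 contains the hardness proof. Section 5 treats the explicit classes, and Section 6 compares the result with local optimization. A prime denotes $\mathrm d/\mathrm dt$, and $|\cdot|$ is the Euclidean or spectral norm. On $L^2(0,T;\mathbb R^d)\times\mathbb R^d$, with the second component written as $v(T)$, we put

$$\langle v,w\rangle=\int_0^Tv^{\mathrm T}Ww\,\mathrm dt+v(T)^{\mathrm T}W_1w(T),\qquad\|v\|^2=\langle v,v\rangle .$$

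Factoring out null vectors gives a Hilbert space $\mathcal H$, and $F(x)=\frac12\|r\|^2$.

## 2. COMPUTATION OF GLOBAL LOWER ESTIMATES

**(a) Definition of the threshold:**

A *mixture* is a pair of bounded measurable functions $A(t,\omega)\in\mathcal A$, $s(t,\omega)\in\mathbb R^d$ on $[0,T]\times[0,1]$ such that $\mathrm Es(t)=0$. Here $\mathrm E$ denotes integration over $\omega$. The *drift* $m$ and the *variance* $V$ of the mixture are defined by

$$m'=\mathrm E[A(m+s)],\quad m(0)=0,\qquad V=\int_0^T\mathrm E[s^{\mathrm T}Ws]\,\mathrm dt.\tag{3}$$

Let $\tau\ge0$ be the least constant such that $\|m\|^2\le\tau^2V$ for all mixtures, with $\tau=\infty$ if there is none. We set

$$\rho=1+\tau^2,\qquad\alpha=\arctan\tau,\qquad\text{so that}\quad\cos^2\alpha=1/\rho.\tag{4}$$

By a *pair* $(e,A)$ we mean a function $e\in H^1(0,T;\mathbb R^d)$ and a measurable function $A:[0,T]\to\mathcal A$. Put

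$$D(e,A)=(e(0),\,e'-Ae)\in\mathbb R^d\times L^2.$$

**Lemma 2.1.** Let $\rho<\infty$. If a finite convex combination satisfies $\sum\theta_jD(e_j,A_j)=0$, then

$$\Big\|\sum\theta_je_j\Big\|^2\le\sin^2\alpha\,\sum\theta_j\|e_j\|^2 .$$

*Proof.* The function $m=\sum\theta_je_j$ is the drift of the mixture that takes the value $(A_j,e_j-m)$ on a set of measure $\theta_j$. Its variance is at most $\sum\theta_j\|e_j-m\|^2=\sum\theta_j\|e_j\|^2-\|m\|^2$. Now use $\|m\|^2\le\tau^2V$. □

**(b) Finiteness of the threshold:**

**Theorem 2.1.** We have $\rho<\infty$ if and only if $(A_+-A_-)v=0$ for all $A_\pm\in\mathcal A$ and $v\in\ker W$.

*Proof.* Fix a rational matrix $A_0\in\mathcal A$. If the condition holds, there is a constant $c_0$ with

$$|(A-A_0)v|\le c_0|W^{1/2}v|\qquad(A\in\mathcal A,\ v\in\mathbb R^d).\tag{5}$$

Since $m'=(\mathrm EA)m+\mathrm E[(A-A_0)s]$, Gronwall's inequality gives $\max_t|m(t)|\le C\sqrt V$. Thus $\tau<\infty$.

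Conversely, let $\tau<\infty$, $v\in\ker W$ and $u=(A_+-A_-)v/2$. Choose $A_1,\dots,A_k\in\mathcal A$ and small $h_1,\dots,h_k>0$. Put $t_0=T-\sum h_i$ and let $A=A_1,\dots,A_k$ on consecutive intervals of lengths $h_1,\dots,h_k$ starting at $t_0$. Take $A=A_0$ before $t_0$, and $s=0$. On $[t_0,t_0+h]$, replace these values by $(A_\pm,\pm v/h)$, each sign having probability $1/2$.

This mixture has $V=0$. Hence $\|m\|=0$, and by continuity $m(T)\in\ker W\cap\ker W_1$. Letting $h\to0$, we obtain

$$\exp(h_kA_k)\cdots\exp(h_1A_1)u\in\ker W\cap\ker W_1.$$

Evaluating and differentiating at $h_1=\dots=h_k=0$ shows that $u$ and all products $A_k\cdots A_1u$ lie in this subspace. Their span is invariant under $\mathcal A$, so $u=0$. □

**(c) Lower estimates from an arbitrary adjoint function:**

As in [10], we begin with an unspecified continuous function $p:[0,T]\to\mathbb R^d$. Put

$$[p,D(e,A)]=p(0)^{\mathrm T}e(0)+\int_0^Tp^{\mathrm T}(e'-Ae)\,\mathrm dt$$

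and, for $x\in X$,

$$g=\Big(\frac{\mathrm df_I}{\mathrm dx}\Big)^{\mathrm T}p(0)+\int_0^T\Big(\frac{\partial f_S(x,y(x,t),t)}{\partial x}\Big)^{\mathrm T}p(t)\,\mathrm dt.\tag{6}$$

The usual adjoint function makes $[p,D(e,A)]$ equal to $\langle r,e\rangle$ for one $A$, namely the Jacobian along the current trajectory. Then $g$ is the gradient. We ask instead for approximate equality for all $A$.

**Lemma 2.2.** Let $r=y(x,\cdot)-z$, and suppose that

$$\big|\langle r,e\rangle-[p,D(e,A)]\big|\le c\|e\|\quad\text{for all pairs }(e,A).\tag{7}$$

Then $F(\tilde x)\ge F(x)-c^2/2+g^{\mathrm T}(\tilde x-x)$ for all $\tilde x\in X$.

*Proof.* Let $y=y(x,\cdot)$, $e=y(\tilde x,\cdot)-y$ and

$$A(t)=\int_0^1\frac{\partial f_S}{\partial y}(\tilde x,y+\xi e,t)\,\mathrm d\xi\in\mathcal A.$$

By (A1),

$$D(e,A)=\Big(\frac{\mathrm df_I}{\mathrm dx}(\tilde x-x),\ \frac{\partial f_S(x,y,t)}{\partial x}(\tilde x-x)\Big).\tag{8}$$

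Hence $[p,D(e,A)]=g^{\mathrm T}(\tilde x-x)$, and

$$F(\tilde x)=F(x)+\langle r,e\rangle+\tfrac12\|e\|^2\ge F(x)+g^{\mathrm T}(\tilde x-x)-c\|e\|+\tfrac12\|e\|^2 .$$

The last two terms sum to at least $-c^2/2$. □

**(d) Choice of the adjoint function:**

Assume $\rho<\infty$. For $v\in\mathcal H$, let $p[v]$ solve

$$-p'=A_0^{\mathrm T}p+Wv,\qquad p(T)=W_1v(T).\tag{9}$$

Integration by parts gives

$$[p[v],D(e,A)]=\langle v,e\rangle-\int_0^Tp[v]^{\mathrm T}(A-A_0)e\,\mathrm dt.\tag{10}$$

For $r,v\in\mathcal H$, let $\Delta(r,v)$ be the least $c\ge0$ for which (7) holds with $p=p[v]$. By (5) and (10),

$$\Delta(r,v)\le\|r-v\|+c_0\|p[v]\|_{L^2}.\tag{11}$$

Thus $\Delta$ is a continuous seminorm on $\mathcal H\times\mathcal H$.

**Lemma 2.3.** If $\rho<\infty$, then for every $r\in\mathcal H$ there is $v\in\mathcal H$ with $\Delta(r,v)\le\|r\|\sin\alpha$.

*Proof.* For $\xi\in\mathbb R^d\times L^2$ define

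$$\Phi(\xi)=\inf\Big\{\sum\theta_j\|r+e_j\|^2:\ \sum\theta_jD(e_j,A_j)=\xi\Big\},$$

where the infimum is over finite convex combinations. This function is convex and nonnegative. It is bounded above on bounded sets, because $D(e,A_0)=\xi$ has a solution depending boundedly on $\xi$. Hence $\Phi$ is continuous and has a subgradient $2q$ at $0$.

Consider a combination with $\xi=0$, and put $S^2=\sum\theta_j\|e_j\|^2$. Lemma 2.1 gives

$$\sum\theta_j\|r+e_j\|^2\ge\|r\|^2-2S\|r\|\sin\alpha+S^2\ge\|r\|^2\cos^2\alpha .$$

Therefore every pair satisfies

$$\|r+e\|^2\ge\Phi(D(e,A))\ge\|r\|^2\cos^2\alpha+2(q,D(e,A)),$$

where $(\cdot,\cdot)$ is the inner product of $\mathbb R^d\times L^2$. Replace $e$ by $\lambda e$, $\lambda\in\mathbb R$. The resulting quadratic inequality in $\lambda$ implies

$$|\langle r,e\rangle-(q,D(e,A))|\le\|r\|\,\|e\|\sin\alpha .$$

In particular, $e\mapsto(q,D(e,A_0))$ is bounded with respect to $\|e\|$. It therefore equals $\langle v,e\rangle=[p[v],D(e,A_0)]$ for some $v\in\mathcal H$. Since $D(\cdot,A_0)$ is onto, $q=(p[v](0),p[v])$. □

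## 3. CONVERGENCE PROPERTIES

We use the estimates of Section 2 in a projection method.

**Algorithm 3.1.**

*Data:* $\sigma>\rho$, a tolerance $\zeta>0$, and an upper bound $G$ on the norms $|g_i|$ in Step 3.

*Step 1:* Choose $x_0\in X$. Set $h=\zeta/G^2$, $k=\lceil4nG^2/\zeta^2\rceil$ and $i=0$.

*Step 2:* Integrate (1b) forward to obtain $y(x_i,\cdot)$ and $F(x_i)$.

*Step 3:* By backward integration and (6), compute $g_i$ such that

$$F(\tilde x)\ge F(x_i)/\sigma+g_i^{\mathrm T}(\tilde x-x_i)-\zeta\qquad\text{for all }\tilde x\in X.\tag{12}$$

*Step 4:* Let $x_{i+1}$ be the projection of $x_i-hg_i$ onto $X$, and increase $i$ by one. If $i<k$, go to Step 2. Otherwise return the best of $x_0,\dots,x_{k-1}$.

**Lemma 3.1.** The returned point satisfies $F(x)\le\sigma(F^*+2\zeta)$.

*Proof.* We use the standard argument for subgradient methods. For a global minimizer $x^*$,

$$|x_{i+1}-x^*|^2\le|x_i-x^*|^2-2hg_i^{\mathrm T}(x_i-x^*)+h^2G^2 .$$

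Summing and using $|x_0-x^*|^2\le4n$, we find an index $i<k$ with

$$g_i^{\mathrm T}(x_i-x^*)\le\frac{2n}{hk}+\frac{hG^2}2\le\zeta.$$

Apply (12) with $\tilde x=x^*$. □

**Theorem 3.1.** For every class, every ratio $\sigma>\rho$ is attainable.

*Proof.* We have to realize Step 3 in polynomial time. Choose $\varepsilon>0$ with

$$\sin\alpha+(1+2c_0)\varepsilon\le\sqrt{1-1/\sigma}.$$

The map $v\mapsto p[v]$ is bounded from $\mathcal H$ to $H^1$, and hence compact from $\mathcal H$ to $L^2$. Polynomials with rational coefficients are dense in $\mathcal H$. So there are finitely many such polynomials $r^j$, with $\|r^j\|\le1$, for which the functions $p[r^j]$ form an $\varepsilon$-net of $\{p[r]:\|r\|\le1\}$ in $L^2$. By Lemma 2.3 and the continuity of $\Delta$, there are rational polynomials $v^j$ with

$$\Delta(r^j,v^j)\le\sin\alpha+\varepsilon.$$

This finite table depends only on the class and on $\sigma$. We make it part of the algorithm.

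Take $\zeta$ rational with $\delta/(8\sigma)\le\zeta\le\delta/(4\sigma)$. For $r=y(x_i,\cdot)-z$, compute a rational $\nu>0$ with

$$\|r\|^2+\zeta/2\le\nu^2\le\|r\|^2+\zeta.$$

Some $j$ satisfies $\|p[r-\nu r^j]\|_{L^2}\le\varepsilon\nu$. Computing these norms with error at most $\varepsilon\nu/2$, we find an index $j$ for which the norm is at most $2\varepsilon\nu$. Put $v=r+\nu(v^j-r^j)$. By (11),

$$\Delta(r,v)\le\nu\Delta(r^j,v^j)+\Delta(r-\nu r^j,\,r-\nu r^j)\le\nu\sqrt{1-1/\sigma}.$$

By Lemma 2.2, the vector (6) with $p=p[v]$ satisfies (12) with $\zeta/2$ in place of $\zeta$. Every vector within distance $\zeta/(4\sqrt n)$ of it therefore satisfies (12).

It remains to count operations. By (A2), (A3) and Gronwall's inequality, all trajectories and integrands above are bounded and Lipschitz in $t$, with constants polynomial in $n$ and $M$. This also gives a polynomial bound $G$. The Lipschitz constants of (1b) and (9) with respect to the state depend only on the class. Euler's method and the rectangle rule thus reach all required accuracies with polynomially many steps and digits.

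Projection onto $X$ takes polynomial time [8]. We let $x_0$ be the projection of the origin. Before each later projection we round its argument to a fixed, polynomially bounded number of digits. This prevents growth of the encoding length, and it can be absorbed in the permitted error of $g_i$. Finally, computing the values $F(x_i)$ with error at most $\delta/4$ adds at most $\delta/2$ to the bound of Lemma 3.1. □

## 4. HARDNESS OF APPROXIMATION

A *label cover* instance is a bipartite graph with at least one edge, together with a map $\varphi_{uv}:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge $(u,v)$. Parallel edges are allowed. A labelling $l$ of the vertices satisfies the edge if $\varphi_{uv}(l(u))=l(v)$. We need the following consequence of the PCP theorem [1] and parallel repetition [13].

**Lemma 4.1.** For every $\varepsilon>0$ there is $R$ such that it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a fraction $\varepsilon$ of them.

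**Theorem 4.1.** For every class, if some ratio $\sigma<\rho$ is attainable, then P = NP. This remains true when $f_S$ is restricted to be affine in $y$.

*Proof.* First we fix data that depend only on the class and on $\sigma$. By (4), there is a mixture with

$$\|m\|^2>(\sigma-1)V.\tag{13}$$

By Gronwall's inequality, both sides are continuous under $L^2$ convergence of $(A,s)$. We may therefore assume that the mixture takes $k$ equally likely values $(A_j(t),s_j(t))$, which are rational polynomials with

$$A_j(t)\in\mathcal A,\qquad\sum_js_j(t)=0,\qquad s_j(T)=0.$$

Indeed, average over $k$ equal intervals in $\omega$, mollify in $t$, and cut off $s$ near $T$. Then pass to Bernstein polynomials and perturb their coefficients to rational ones subject to the same constraints. Convexity keeps the matrices in $\mathcal A$ throughout.

Consider

$$Q(\beta)=\|\beta m-z\|^2+\beta V.$$

For $z=cm$ with $c=1+V/\|m\|^2$, we have $Q(0)=c(\|m\|^2+V)$ and $Q(1)=cV$. So (13) gives $Q(0)>\sigma Q(1)$. Fix a rational polynomial $z$ near $cm$ for which this inequality persists. Then fix rational $\varepsilon,\delta\in(0,1)$ such that

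$$Q(\beta)>\sigma Q(1)+2(\sigma+2)\delta\qquad(0\le\beta\le\varepsilon).\tag{14}$$

Second, we construct the parameter set. Take an instance from Lemma 4.1 for this $\varepsilon$. Let $X$ consist of the families of probability vectors $x_w=(x_{w,1},\dots,x_{w,R})$, one for each vertex $w$, such that

$$x_{v,b}=\sum_{a:\ \varphi_{uv}(a)=b}x_{u,a}$$

for every edge $(u,v)$ and every label $b$. If $X$ is empty, which linear programming detects, the instance is not satisfiable. Otherwise, let $\beta(x)\in[0,1]$ be the average of $\sum_bx_{v,b}^2$ over the edges $(u,v)$.

If labels are drawn independently from the distributions $x_w$, the expected fraction of satisfied edges is $\beta(x)$. In the first case of Lemma 4.1, $\beta(x)=1$ for some $x\in X$. In the second case, $\beta(x)\le\varepsilon$ for all $x\in X$.

Let $\iota$ run over all pairs consisting of an edge $(u,v)$ and a map $\kappa:\{1,\dots,R\}\to\{1,\dots,k\}$. Their number $N$ is a constant multiple of the number of edges. Define probability vectors, linear in $x$, by

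$$\theta^\iota_j(x)=\sum_{b:\ \kappa(b)=j}x_{v,b},\qquad j=1,\dots,k.$$

Denote the average over $\iota$ by a bar. The values of a random $\kappa$ are independent and uniform. Hence, with $\beta=\beta(x)$ and the Kronecker symbol $\delta_{ij}$,

$$\overline{\theta_j}=\frac1k,\qquad\overline{\theta_i\theta_j}=\frac{1-\beta}{k^2}+\frac{\beta\,\delta_{ij}}k.$$

For $A_\theta=\sum\theta_jA_j$ and $s_\theta=\sum\theta_js_j$, it follows that

$$\overline{A_\theta}=\mathrm EA,\qquad\overline{s_\theta}=0,\qquad\overline{A_\theta s_\theta}=\beta\,\mathrm E[As],\qquad\overline{s_\theta^{\mathrm T}Ws_\theta}=\beta\,\mathrm E[s^{\mathrm T}Ws].\tag{15}$$

Third, we construct the differential equation. Divide $[0,T]$ into $K$ equal periods, and divide each period into $N$ equal slots indexed by $\iota$. Let $\theta(x,t)=\theta^\iota(x)$ on slot $\iota$, except on the last fraction $1/K$ of the slot. There $\theta$ passes to the next value by convex interpolation, using a fixed rational polynomial whose first three derivatives vanish at both ends. With $\theta=\theta(x,t)$, consider

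$$y'=A_\theta y+\frac{\mathrm d}{\mathrm dt}s_\theta,\qquad y(0)=s_\theta\big|_{t=0}.\tag{16}$$

This system is affine in $x$ and in $y$ separately, and its Jacobian lies in $\mathcal A$. Its coefficients are rational piecewise polynomials in $t$. For fixed $K$ they can be evaluated in polynomial time, and (A3) holds with $M$ polynomial in $N$.

Let $\Psi(\theta,t)$ be bounded by $B$ and $B$-Lipschitz in $t$, for all probability vectors $\theta$. Then

$$\Big|\int_0^t\big(\Psi(\theta(x,\xi),\xi)-\overline\Psi(\xi)\big)\,\mathrm d\xi\Big|\le\frac{CB}K,\tag{17}$$

where $C$ depends only on $T$. To see this, freeze the second argument of $\Psi$ on each complete period. The freezing, the transition intervals and the last incomplete period each contribute $O(B/K)$ in total.

The function $w=y-s_\theta-\beta m$ satisfies $w(0)=0$ and

$$w'=A_\theta w+\Psi,\qquad\Psi=A_\theta(\beta m+s_\theta)-\beta m'.$$

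By (3) and (15), $\overline\Psi=0$. So (17) and the integral form of Gronwall's inequality give $w=O(1/K)$ uniformly in $t$. Next apply (17) to $(\beta m-z+s_\theta)^{\mathrm T}W(\beta m-z+s_\theta)$. Using (15) and $s_j(T)=0$, we obtain

$$F(x)=\tfrac12Q(\beta(x))+O(1/K).$$

The error is uniform in $x\in X$ and in the label cover instance. Fix $K$ so that it is at most $\delta$.

Finally, run the assumed algorithm on this problem. If the instance is satisfiable, its output $x$ obeys

$$\tfrac12Q(\beta(x))-\delta\le F(x)\le\sigma\big(\tfrac12Q(1)+\delta\big)+\delta.$$

By (14), $\beta(x)>\varepsilon$. In the other case of Lemma 4.1, $\beta(x)\le\varepsilon$. Computing $\beta(x)$ distinguishes the two cases in polynomial time. □

The reduction uses a single trajectory and does not increase the state dimension. In particular, it applies to scalar equations.

## 5. EXPLICIT RATIOS

In this section $L>0$ and $\mu\in\mathbb R$ are given, and

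$$\mathcal A=\{A:|A+\mu I|\le L\},\qquad W=I,\qquad W_1=0.\tag{18}$$

Thus $f_S+\mu y$ is $L$-Lipschitz in $y$. Put

$$S_\lambda(P)=\lambda+2(L-\mu)P+\max(LP-1,0)^2.$$

This function is positive on $[0,\infty)$ exactly when $\lambda>\lambda_0$, where $\lambda_0=0$ for $\mu\le L$ and $\lambda_0=\mu^2/L^2-1$ for $\mu>L$. As $\lambda$ increases from $\lambda_0$, the integral of $1/S_\lambda$ decreases continuously from $\infty$ to $0$. So there is a unique $\lambda_*>\lambda_0$ with

$$\int_0^\infty\frac{\mathrm dP}{S_{\lambda_*}(P)}=T.\tag{19}$$

**Theorem 5.1.** For the class (18), in every dimension $d\ge1$,

$$\rho=1+1/\lambda_*.$$

If $\sigma>\rho$ and $\lambda=1/(\sigma-1)$, the equation $-P'=S_\lambda(P)$ has a positive solution on $[0,T]$. With this solution, let

$$-p'=b(t)p+r,\qquad p(T)=0,\qquad b=L-\mu-\max(L,1/P).\tag{20}$$

Then the vector (6) satisfies (12) with $\zeta=0$.

*Proof.* First we prove the upper bound. Let $\sigma>1+1/\lambda_*$, so that $0<\lambda<\lambda_*$. The solution with $P(T)=0$ exists on $[0,T]$ and is nonnegative. Indeed, either it stays below a zero of $S_\lambda$, or it needs more than time $T$ to blow up. Taking $P(T)>0$ small gives a positive solution.

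Put $\ell=\max(L,1/P)$. Then $|A-bI|\le\ell$ for all $A\in\mathcal A$, and

$$-P'=1+\lambda+2bP+\ell^2P^2.$$

For any $r\in L^2$, the solution of (20) satisfies

$$\Big(\frac{|p|^2}P\Big)'=\ell^2|p|^2+(1+\lambda)\frac{|p|^2}{P^2}-\frac{2p^{\mathrm T}r}P\ge\ell^2|p|^2-\frac{|r|^2}{1+\lambda}.$$

Integrating and using $p(T)=0$, we get

$$\|\ell p\|^2\le(1-1/\sigma)\|r\|^2.\tag{21}$$

Since $\langle r,e\rangle-[p,D(e,A)]=\int_0^Tp^{\mathrm T}(A-bI)e\,\mathrm dt$, condition (7) holds with $c=\|\ell p\|$. Lemma 2.2 now gives (12) with $\zeta=0$.

For a mixture, take $r=m$ in (20). Then

$$\|m\|^2=\int_0^Tp^{\mathrm T}\mathrm E[(A-bI)(m+s)]\,\mathrm dt\le\|\ell p\|\,(\|m\|^2+V)^{1/2}.$$

Together with (21), this gives $\|m\|^2\le(\sigma-1)V$. Hence $\rho\le1+1/\lambda_*$.

Second, we construct an extremal mixture. Let $\lambda=\lambda_*$, and let $P$ solve $-P'=S_\lambda(P)$ with $P(T)=0$. By (19), $P$ is finite on $(0,T]$ and tends to infinity at $0$. Put $a=\max(1,LP)$, and let $m>0$ be a scalar solution of

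$$m'=(La-\mu)m$$

on $(0,T]$. Direct differentiation gives

$$(Pm^2)'=(a^2-1-\lambda)m^2.\tag{22}$$

Near $0$ we have $a=LP$, and the functions $m$ and $u=Pm$ satisfy

$$m'=L^2u-\mu m,\qquad u'=\mu u-(1+\lambda)m.$$

Both therefore have finite limits at $0$, and $m(0)=0$ because $m=u/P$. It follows that $am$ extends continuously to $[0,T]$ and that $Pm^2\to0$ at $0$. Integrating (22), we find

$$\int_0^T(a^2-1)m^2\,\mathrm dt=\lambda_*\int_0^Tm^2\,\mathrm dt.\tag{23}$$

Let $\chi(t,\omega)=\pm1$ have mean $1/a(t)$, and let $v$ be a unit vector. The mixture

$$A=(L\chi-\mu)I,\qquad s=(a\chi-1)mv$$

has drift $mv$, and its variance is the left side of (23). Hence $\tau^2\ge1/\lambda_*$. □

The same extremal produces problems whose objective function is the squared distance to a graph.

**Lemma 5.1.** Consider the class (18) with $d\ge n+1$. Let $\psi:\mathbb R^n\to\mathbb R$ be smooth with $|\nabla\psi|\le\gamma<\tau$, and let $(z_1,z_2)\in\mathbb R\times\mathbb R^n$. There is a problem of the class with smooth data, $X=[-1,1]^n$ and

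$$2F(x)=(\psi(x)-z_1)^2+|x-z_2|^2.$$

*Proof.* With $a$ and $m$ as above, put $s=m\sqrt{a^2-1}$ and $\vartheta=\arccos(1/a)$. These functions extend continuously to $[0,T]$, and

$$m'=(L\cos\vartheta-\mu)m+Ls\sin\vartheta,\qquad m(0)=0.\tag{24}$$

By (23), $\|m\|=\tau\|s\|$. After a small perturbation and a scaling, $\vartheta$ and $s$ are smooth, $s>0$, $\|s\|=1$, and the solution of (24) has $\|m\|>\gamma$. For $y_1\in\mathbb R$ and $y_2\in\mathbb R^n$, take

$$\begin{aligned}
y_1'&=(L\cos\vartheta-\mu)y_1+Ls\sin\vartheta\ \psi(y_2/s)/\|m\|,&\qquad y_1(0)&=0,\\
y_2'&=-\mu y_2+(s'+\mu s)x,&y_2(0)&=s(0)x.
\end{aligned}$$

Any remaining components satisfy $y'=-\mu y$, with zero initial values and zero targets. The Jacobian plus $\mu I$ vanishes outside its first row, which has norm at most $L$. The solution is $y_1=\psi(x)m/\|m\|$, $y_2=sx$. Choose $z=(z_1m/\|m\|,\,sz_2)$. □

When $d$ may grow with $n$, this gives a lower bound that needs no complexity assumption and uses only simple bounds on the parameters.

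**Theorem 5.2.** Fix $L,\mu,T$ and $1\le\sigma<\rho$. There are constants $c>0$ and $M$ with the following property. Suppose a randomized algorithm accesses $f_S$ only through its values and derivatives at no more than $N$ points. Then for every $n$ there is a problem of the class (18), with $d=n+1$, $X=[-1,1]^n$ and bound $M$, on which the algorithm achieves $F(x)\le\sigma F^*+c$ with probability at most $(N+1)\exp(-cn)$.

*Proof.* Choose $0<H<\tau$ with $1+H^2>\sigma$. Let $\psi_0$ be a smooth radial function with $\psi_0(0)=H$, Lipschitz constant below $\tau$, and support in a ball of radius $r_0<1$ about the origin. Its profile can be chosen independently of $n$. Apply Lemma 5.1 with

$$\psi(x)=\psi_0(x-a),\qquad z_1=H+1/H,\qquad z_2=0,$$

where $a$ is uniform on $\{\pm n^{-1/2}\}^n$. The functions $f_I$ and $z$ do not depend on $a$, and $M$ depends on neither $a$ nor $n$.

We have $2F(a)=1+H^{-2}$, whereas $2F(x)\ge(1+H^2)(1+H^{-2})$ if $|x-a|>r_0$. For small $c$, success therefore requires $|x-a|\le r_0$.

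For a fixed $\xi$, the inequality $|\xi-a|\le r_0$ implies $\xi\ne0$ and $\xi^{\mathrm T}a\ge|\xi|\sqrt{1-r_0^2}$. By Hoeffding's inequality, this has probability at most $\exp(-n(1-r_0^2)/2)$.

Run the algorithm with $\psi=0$. Its output and the arguments $y_2/s(t)$ of its queries form at most $N+1$ points independent of $a$. If none lies within $r_0$ of $a$, the run on the actual problem is identical and fails. A union bound and averaging over $a$ finish the proof. □

## 6. PRACTICAL CONSIDERATIONS

Standard optimization methods seek a stationary point, that is, a point $x\in X$ with $\nabla F(x)^{\mathrm T}(\tilde x-x)\ge0$ for all $\tilde x\in X$. The threshold $\rho$ equals $1/\cos^2\alpha$. For stationary points the angle is doubled.

**Theorem 6.1.** For every class with $\rho<2$, every stationary point satisfies

$$F(x)\le\frac{F^*}{\cos^22\alpha}=\Big(\frac\rho{2-\rho}\Big)^2F^*.\tag{25}$$

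For the class (18) with $d\ge2$, there are problems with strict local minimizers in the interior of $X$ such that:

- if $\rho<2$, the ratio $F(x)/F^*$ is arbitrarily close to the factor in (25);
- if $\rho=2$, this ratio is arbitrarily large;
- if $\rho>2$, then $F(x)>F^*=0$.

*Proof.* Let $\tilde x$ be a global minimizer, and let $(e,A)$ be as in Lemma 2.2. Put $w=(\mathrm dy/\mathrm dx)(\tilde x-x)$, and let $\hat A$ be the Jacobian along $y(x,\cdot)$. The variational equation and (8) give $D(w,\hat A)=D(e,A)$. Apply Lemma 2.1 to $(e/\theta,A)$ and $(-w/(1-\theta),\hat A)$ with weights $\theta$ and $1-\theta$. Taking the infimum over $\theta\in(0,1)$, we obtain

$$\|e-w\|\le(\|e\|+\|w\|)\sin\alpha.$$

If $\|e\|=0$, there is nothing to prove. Otherwise $\|w\|>0$, and the angle $\omega$ between $e$ and $w$ satisfies

$$\|e-w\|^2=(\|e\|+\|w\|)^2-4\|e\|\|w\|\cos^2(\omega/2)\ge(\|e\|+\|w\|)^2\sin^2(\omega/2).$$

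Thus $\omega\le2\alpha<\pi/2$. Stationarity gives $\langle r,w\rangle\ge0$, so $\langle r,e\rangle\ge-\|r\|\|e\|\sin2\alpha$. Consequently $\|r+e\|^2\ge\|r\|^2\cos^22\alpha$, which is (25).

For the examples, take $n=1$, $0<\beta<\alpha$ and $\gamma=\tan\beta$ in Lemma 5.1. Choose $\psi$ with slope between $-\gamma$ and $\gamma$, equal to $-\gamma x$ for $x\le\varepsilon$, and of slope $\gamma$ for $x\ge2\varepsilon$. If $(z_1,z_2)=c(\cos\beta,\sin\beta)$ with $c>0$, then near $0$

$$2F(x)=c^2+(1+\gamma^2)x^2.$$

So $0$ is a strict local minimizer. For $c=1$ and $x=\sin2\beta\cos\beta$, we have $2F(x)=\cos^22\beta+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\beta\to\alpha$ proves the first two assertions.

If $\rho>2$, we can take $\gamma>1$. For small $\varepsilon$, the function $\psi(x)-x/\gamma$ changes sign on $(\varepsilon,1)$, so it has a zero $\bar x$ there. The target $(z_1,z_2)=(\bar x/\gamma,\bar x)$ has the required form, and $F(\bar x)=0$. □

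In particular, (25) bounds the limiting objective value of the Gauss–Newton method of [10], whenever its global convergence theorem applies and its iterates stay in $X$.

The integral (19) is elementary. For $\mu=0$ it gives (2). Then $\rho-1\sim(2LT/\pi)^2$ for short horizons, and $\rho\sim\frac12\exp(2LT-\pi/2)$ for long ones. Table 1 lists values obtained from (2) and Theorem 6.1.

**Table 1.** Worst-case ratios for the class (18) with $\mu=0$, $d\ge2$.

| $LT$ (rounded) | threshold $\rho$ | local minimizers |
|---|---|---|
| 0.476 | 1.1 | 1.49 |
| 0.951 | 1.5 | 9 |
| 1.133 | 1.8 | 81 |
| 1.225 | 2 | unbounded |
| 1.851 | 5 | unbounded |

Damping changes the dependence on the horizon. For $\mu=L$ we get

$$LT=\rho-1+\frac\pi2\sqrt{\rho-1},$$

so $\rho$ grows linearly in $T$. For $\mu>L$ it increases to the finite limit $\mu^2/(\mu^2-L^2)$. Hence a ratio independent of the horizon is attainable for these contracting systems. If $\mu/\sqrt2<L<\mu$ and $d\ge2$, their local minimizers can nevertheless be arbitrarily bad on long horizons.

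For the class (18), an iteration of Algorithm 3.1 needs one forward integration, one backward integration and one projection. The backward system (20) does not involve $\partial f_S/\partial y$, and its coefficient $b$ is the same for all problems of the class. The resulting point can be passed to any feasible descent method, which preserves the guarantee.

For a general class, the proof of Theorem 3.1 establishes that a suitable finite table exists, but it does not give a practical construction. The hard problems have time-dependent coefficients, so narrower families, such as linear time-invariant systems, may admit better ratios. We have not decided whether the ratio $\rho$ itself is attainable in every class.
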